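# Error estimates for a semilinear elliptic control problem with finitely many controls and state constraints, without monotonicity or angle conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear finite elements are studied for a semilinear elliptic control problem on a plane polygon, with finitely many control parameters and state constraints in finitely many interior points. We assume regular data near these points, the Mangasarian–Fromovitz condition, and a second-order condition on the critical cone for every multiplier. The nonlinearity need not be monotone, and the linearized state equation may be singular. Let $\eta_h$ be the energy-norm approximation constant of the mesh, $H$ the sum of $\eta_h$ and the largest circumradius near the constraint points, $\underline h$ the size of the triangles containing these points, and $h_{\min}$ the least element diameter. If $H$ and $\eta_h^2|\log h_{\min}|$ are small, locally optimal controls are approximated with the order $H^2(|\log H|+|\log\underline h|^{1/2})$. Neither an angle condition nor quasi-uniformity is needed. An example shows that the second term is sharp. If the point values in the discrete constraints are replaced by explicit integrals, the error is $O(\eta_h^2)$.

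## 1. Introduction

This paper is concerned with linear finite elements for a two-dimensional semilinear elliptic control problem in which the control is a vector and the state is constrained at finitely many interior points. For this problem, Merino, Tröltzsch and Vexler [21, Theorem 4] proved

$$|\bar u-\bar u_h|\le Ch^2|\log h|. \tag{1.1}$$

They require a convex polygon, shape regular and quasi-uniform meshes, a monotone nonlinearity, linear independence of the active gradients, and a strong second-order condition. We prove an estimate for the same scheme that contains (1.1) and needs none of these five hypotheses. It reads

$$|\bar u-\bar u_h|\le CH^2\big(|\log H|+|\log\underline h|^{1/2}\big), \tag{1.2}$$

with the mesh quantities of Section 3.1. It holds under the Mangasarian–Fromovitz condition and a second-order condition on the critical cone for every multiplier, as soon as $H$ and $\eta_h^2|\log h_{\min}|$ are small (Theorem 2).

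Three features of this result are worth noting. First, no control-to-state mapping has to exist. The optimal pair may lie at a turning point of the state equation.

Second, angles may tend to $0$ and to $\pi$. On a convex polygon with Lipschitz coefficients, let $R$ be the largest circumradius of the mesh. Then (1.2) gives the order $R^2|\log R|$ whenever all element diameters exceed $\exp(-|\log R|^2)$.

Third, the new term in (1.2) is attained on explicit meshes. On these meshes the controls can even fail to converge although all circumradii tend to zero.

The factor $|\log h|$ cannot be dropped from pointwise estimates on general quasi-uniform meshes, see [16] and its references. We show, however, that both logarithms and the dependence on circumradii disappear if the discrete state is evaluated differently in the constraints (Theorem 3). Under the hypotheses of [21], this modified scheme has the order $h^2$. The modification uses the extraction idea of Babuška and Miller [1].

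Finitely many state constraints with distributed controls were studied by Casas [5] and by Leykekhman, Meidner and Vexler [19]. For finitely many controls and a continuum of constraints, Merino, Neitzel and Tröltzsch [20] obtained the order $h|\log h|^{1/2}$ in the linear-quadratic case, and $h^2|\log h|$ for special active sets. Vexler [26] recently derived optimality conditions for control-constrained problems with singular linearizations. We handle such singularities by a reduction of Lyapunov–Schmidt type, in the spirit of Brezzi, Rappaz and Raviart [4]. See also Gunzburger and Hou [12] for the use of their theory in optimal control.

The pointwise estimates behind (1.1) come from [23, 25] and use quasi-uniformity. Mildly graded meshes are treated in [6]. Kopteva [17] showed that on anisotropic meshes the pointwise error need not follow the interpolation error. Circumradii are known to control the energy error [15], and still more degenerate meshes are discussed in [13, 18].

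Our pointwise analysis combines superapproximation [22] with a Campanato iteration. Such iterations were used on quasi-uniform meshes by Dolzmann [8] and by Diening, Rolfes and Salgado [7]. An $O(h^2)$ bound for the mean oscillation of the error on such meshes is due to Durán [9]. The version below avoids inverse estimates. The perturbation result for nonlinear programs that we need is essentially Robinson's [24], and we include a proof adapted to our situation.

Section 2 states the problem and reduces it to a nonlinear program. Section 3 contains the finite element analysis and the main results. Analytical examples follow in Section 4, and the perturbation theorem is proved in Section 5.

## 2. Optimal control problem and optimality conditions

### 2.1. Definition of the problem and main assumptions

We study

$$
\text{(OCP)}\qquad
\begin{cases}
\min\ J(y,u)=\displaystyle\int_\Omega L(x,y(x),u)\,dx\quad\text{subject to}\\[1mm]
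Ay+d(x,y,u)=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega,\\
g_i(y(x_i))=0\ \ (1\le i\le k),\qquad g_i(y(x_i))\le0\ \ (k<i\le\ell),\\
u\in\mathbb R^m,\quad u_a\le u\le u_b,
\end{cases}
$$

where $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ and $x_1,\dots,x_\ell\in\Omega$. The unknown is the pair $(y,u)$ with $y\in H_0^1(\Omega)\cap C(\bar\Omega)$. Local optimality refers to the norm of $C(\bar\Omega)\times\mathbb R^m$.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_B$ for the norm of $L^2(B)$, and $\|\cdot\|_\infty$ for the maximum norm. The mean of $w$ over $B$ is $w_B$, and $a(\cdot,\cdot)$ is the bilinear form of $A$. Functions in $H^1_0(\Omega)$ are extended by zero. Constants $c,C$ never depend on the mesh.

**Main assumptions.**

**(A.1)** $\Omega\subset\mathbb R^2$ is a bounded polygonal Lipschitz domain. The matrix $(a_{ij})$ is symmetric, bounded, measurable and uniformly positive definite.

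**(A.2)** The $g_i$ are of class $C^2$. The functions $d$ and $L$ are measurable in $x$ and of class $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, they and their first and second derivatives in $(y,u)$ are bounded and Lipschitz in $(y,u)$, uniformly in $x$.

**(A.3)** There are $r_0,\beta\in(0,1)$ such that $\Omega_0=\bigcup_iB(x_i,3r_0)$ has its closure in $\Omega$ and $a_{ij}\in C^{1,\beta}(\bar\Omega_0)$. Moreover, $d(\cdot,y,u)$ is bounded in $C^{0,\beta}(\bar\Omega_0)$ for $(y,u)$ in bounded sets.

These assumptions hold throughout. No sign condition is imposed on $\partial d/\partial y$.

Let $D(A)=\{z\in H_0^1(\Omega):Az\in L^2(\Omega)\}$, with norm $\|Az\|$. By the De Giorgi–Nash estimates [10, Theorems 8.16 and 8.29], $D(A)$ embeds into $C^{0,\beta'}(\bar\Omega)$ for some $\beta'>0$. Hence $A^{-1}$ is compact from $L^2(\Omega)$ into $C(\bar\Omega)$. It is also compact into $H_0^1(\Omega)$, because $L^2(\Omega)$ embeds compactly into $H^{-1}(\Omega)$.

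### 2.2. Optimality conditions

Fix a local solution $(\bar y,\bar u)$. Put $G_i(y,u)=g_i(y(x_i))$ for $i\le\ell$, and write the box constraints as $G_i(y,u)\le0$ for $\ell<i\le\ell+2m$. Let $\mathcal A$ be the set of indices $i>k$ with $G_i(\bar y,\bar u)=0$. Derivatives without arguments are taken at $(\bar y,\bar u)$. Define

$$\mathcal B(z,v)=Az+d_yz+d_uv,\qquad (z,v)\in D(A)\times\mathbb R^m .$$

**(MFCQ)** The operator $(\mathcal B,G_1',\dots,G_k')$ maps $D(A)\times\mathbb R^m$ onto $L^2(\Omega)\times\mathbb R^k$. Its kernel contains a pair $(z,v)$ with $G_i'(z,v)<0$ for all $i\in\mathcal A$.

The Lagrange function is

$$\mathcal L(y,u,\varphi,\nu)=J(y,u)-(\varphi,Ay+d(\cdot,y,u))+\sum_i\nu_iG_i(y,u).$$

We denote its derivatives with respect to $(y,u)\in D(A)\times\mathbb R^m$ by $\mathcal L'$ and $\mathcal L''$. A *multiplier* is a pair $(\varphi,\nu)\in L^2(\Omega)\times\mathbb R^{\ell+2m}$ with $\mathcal L'(\bar y,\bar u,\varphi,\nu)=0$, $\nu_i\ge0$ for $i\in\mathcal A$, and $\nu_i=0$ for the other $i>k$. A pair $(z,v)$ is *critical* if

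$$\mathcal B(z,v)=0,\quad J'(z,v)=0,\quad G_i'(z,v)=0\ \ (i\le k),\quad G_i'(z,v)\le0\ \ (i\in\mathcal A).$$

**(SSC)** $\mathcal L''(\bar y,\bar u,\varphi,\nu)(z,v)^2>0$ for every multiplier $(\varphi,\nu)$ and every critical $(z,v)\neq0$.

### 2.3. Reduction to a nonlinear programming problem

The operator $A+d_y$ is self-adjoint with compact resolvent. Let $\psi_1,\dots,\psi_{n_0}$ be an $L^2$-orthonormal basis of its kernel, where $n_0=0$ is allowed. We introduce artificial parameters $t\in\mathbb R^{n_0}$ and set

$$p=(u,t),\qquad \hat d(y,p)=d(\cdot,y,u)+\sum_j\big((y,\psi_j)-t_j\big)\psi_j,\qquad F(y,p)=y+A^{-1}\hat d(y,p).$$

Let $\bar p=(\bar u,\bar t)$ with $\bar t_j=(\bar y,\psi_j)$. The $\psi_j$ and $t_j$ serve the analysis only and do not enter the numerical scheme.

**Lemma 1.** *The operator $F_y(\bar y,\bar p)$ is invertible on $C(\bar\Omega)$. For $p$ near $\bar p$, the equation $F(y,p)=0$ has a unique solution $y_p$ near $\bar y$, and $p\mapsto y_p\in D(A)$ is of class $C^2$.*

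*Proof.* By (A.2), $\hat d$ is of class $C^2$ from $C(\bar\Omega)\times\mathbb R^{m+n_0}$ to $L^\infty(\Omega)$. The operator $F_y(\bar y,\bar p)$ is a compact perturbation of the identity. An element $z$ of its kernel solves $(A+d_y)z+\sum_j(z,\psi_j)\psi_j=0$. Testing with $\psi_j$ gives $(z,\psi_j)=0$. Thus $z$ belongs to the kernel of $A+d_y$ and is orthogonal to it, so $z=0$. The remaining assertions follow from the implicit function theorem and $y_p=-A^{-1}\hat d(y_p,p)$. ∎

Put $\iota(p)=(y_p,u)$ and $E_j(p)=(y_p,\psi_j)-t_j$. Then

$$Ay_p+d(\cdot,y_p,u)=-\sum_jE_j(p)\psi_j. \tag{2.1}$$

Hence, near $(\bar y,\bar u)$, problem (OCP) is equivalent to

$$\text{(NP)}\qquad \min J(\iota(p)),\qquad E(p)=0,\quad G_i(\iota(p))=0\ \ (i\le k),\quad G_i(\iota(p))\le0\ \ (i>k).$$

**Lemma 2.** *If (MFCQ) and (SSC) hold, then (NP) satisfies the Mangasarian–Fromovitz condition at $\bar p$. For every multiplier of (NP), the Hessian of its Lagrange function is positive on all nonzero critical directions.*

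*Proof.* Suppose that $\mathcal B(z,v)=-\sum_j\xi_j\psi_j$, and put $q=(v,\tau)$ with $\tau_j=(z,\psi_j)-\xi_j$. Then $F_yz+F_pq=0$, so $\iota'q=(z,v)$ and $E'q=\xi$. This transfers both parts of (MFCQ) to (NP). Together with (2.1), it also shows that $\iota'$ maps $\ker E'$ bijectively onto $\ker\mathcal B$. In particular, nonzero critical directions of (NP) are mapped to nonzero critical pairs.

Let $(\sigma,\nu)$ be a multiplier of (NP), with $\sigma$ belonging to $E$. The functional $J'+\sum_i\nu_iG_i'$ vanishes on the kernel of the surjective operator $\mathcal B$. It therefore equals $(\varphi,\mathcal B\,\cdot)$ for some $\varphi\in L^2(\Omega)$, and $(\varphi,\nu)$ is a multiplier of (OCP). By (2.1),

$$\mathcal L(\iota(p),\varphi,\nu)=J(\iota(p))+\sum_j(\varphi,\psi_j)E_j(p)+\sum_i\nu_iG_i(\iota(p)).$$

This function is stationary at $\bar p$, and the $E_j'$ are linearly independent. Hence $\sigma_j=(\varphi,\psi_j)$, and it is the Lagrange function of (NP). Since $\mathcal L'=0$, its Hessian in the direction $q$ is $\mathcal L''(\iota'q)^2$. ∎

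## 3. The discretized optimal control problem

### 3.1. Finite element scheme and mesh quantities

Let $\mathcal T_h$ be any conforming triangulation of $\bar\Omega$ by closed triangles. Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and let $I_h$ denote nodal interpolation. Problem (OCP$_h$) arises from (OCP) by replacing the state equation with

$$y_h\in Y_h,\qquad a(y_h,\chi)+(d(\cdot,y_h,u),\chi)=0\quad\forall\chi\in Y_h. \tag{3.1}$$

This is the scheme of [21]. As there, integrals are evaluated exactly.

Define $A_h^{-1}g\in Y_h$ by $a(A_h^{-1}g,\chi)=(g,\chi)$ for all $\chi\in Y_h$. Then $\Pi_h=A_h^{-1}A$ is the Ritz projection. With $h_T$ the diameter and $R_T\ge h_T/2$ the circumradius of $T$, put

$$\eta_h=\sup_{\|g\|\le1}\|\nabla(A^{-1}g-A_h^{-1}g)\|,\qquad R_h=\max_{T\cap\Omega_0\ne\emptyset}R_T,\qquad H=\eta_h+R_h,$$

$$h_{\min}=\min_Th_T,\qquad \underline h=\min_{i\le\ell}\ \max_{T\ni x_i}h_T,$$

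$$\varepsilon_h=\eta_h(1+|\log h_{\min}|)^{1/2},\qquad \alpha_h=H^2\big(|\log H|+|\log\underline h|^{1/2}\big).$$

The Aubin–Nitsche argument gives

$$\|z-\Pi_hz\|\le c\,\eta_h^2\|Az\|\qquad\forall z\in D(A). \tag{3.2}$$

On every triangle and for $q\in\{2,\infty\}$, we have, with an absolute constant,

$$\|w-I_hw\|_{L^q(T)}\le c\,h_T^2\|D^2w\|_{L^q(T)},\qquad \|\nabla(w-I_hw)\|_{L^q(T)}\le c\,R_T\|D^2w\|_{L^q(T)}. \tag{3.3}$$

The first bound follows by affine transformation. The second is the circumradius estimate of [15].

If $\Omega$ is convex and the $a_{ij}$ are Lipschitz, then $D(A)\subset H^2(\Omega)$ by [11]. In this case Céa's lemma and (3.3) yield

$$H\le c\max_TR_T. \tag{3.4}$$

In general, $\eta_h$ also reflects reentrant corners and rough coefficients.

### 3.2. A pointwise error estimate on arbitrary triangulations

We begin with a form of the discrete Sobolev inequality, cf. [3], that uses only the diameter of one triangle.

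**Lemma 3.** *Let $B_s=B(x,s)$. If $v\in Y_h$, $x\in T\in\mathcal T_h$ and $0<s\le h_T/2$, then*

$$|v(x)-v_{B_s}|\le c\|\nabla v\|_{B_s}. \tag{3.5}$$

*If $0<s\le r$ and $w\in H^1(B_r)$, then*

$$|w_{B_s}-w_{B_r}|\le c\,(1+\log(r/s))^{1/2}\|\nabla w\|_{B_r}. \tag{3.6}$$

*Proof.* Some vertex of $T$ has distance at least $h_T/2$ from $x$. Hence $v$ is affine on a radius $S$ of $B_s$. Inequality (3.5) is scale invariant, so let $s=1$. Equivalence of norms for affine functions on $S$, the trace theorem and Poincaré's inequality give

$$|v(x)-v_{B_1}|\le c\|v-v_{B_1}\|_{L^2(S)}\le c\|\nabla v\|_{B_1}.$$

For (3.6), let $\mu(t)$ be the mean of $w$ over $\partial B_t$. The trace and Poincaré inequalities give $|\mu(t)-w_{B_t}|\le c\|\nabla w\|_{B_t}$. Moreover,

$$|\mu(r)-\mu(s)|\le\frac1{2\pi}\int_{B_r\setminus B_s}\frac{|\nabla w(\xi)|}{|\xi-x|}\,d\xi\le c\,(\log(r/s))^{1/2}\|\nabla w\|_{B_r}.\qquad∎$$

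**Lemma 4.** *The norm of $A^{-1}-A_h^{-1}:L^2(\Omega)\to C(\bar\Omega)$ tends to zero as $\varepsilon_h\to0$.*

*Proof.* Let $\|Az\|\le1$, $x\in\bar\Omega$ and $s=\min(h_{\min}/2,\eta_h)\le1$. Apply (3.5) to $\Pi_hz$, and (3.6) with $r=1$ to $z-\Pi_hz$. Together with (3.2), this gives

$$|(z-\Pi_hz)(x)|\le|z(x)-z_{B_s}|+c\|\nabla z\|_{B_s}+c\,\eta_h(1+|\log s|)^{1/2}.$$

Both $s$ and the last term tend to zero with $\varepsilon_h$. The first two terms tend to zero uniformly in $x$ and $z$, since the unit ball of $D(A)$ is precompact in $C(\bar\Omega)$ and in $H_0^1(\Omega)$. ∎

**Theorem 1.** *Let $z\in D(A)\cap W^{2,\infty}(B(x_i,2r_0))$. If $H$ is sufficiently small, then*

$$|(z-\Pi_hz)(x_i)|\le C\alpha_h\big(\|Az\|+\|z\|_{W^{2,\infty}(B(x_i,2r_0))}\big).$$

*Proof.* Normalize the last factor to one. Write $B_r=B(x_i,r)$, $e=z-\Pi_hz$, $\zeta=z-I_hz$, and

$$V(r)=r^{-1}\|e-e_{B_r}\|_{B_r},\qquad W(r)=\frac Hr\,\|\nabla e\|_{B_r}.$$

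Let $\theta\le1/4$ and $\Lambda\ge16$ be constants to be fixed later, and let $\Lambda H\le r\le r_0$. Triangles meeting $B_r$ have diameter at most $2H\le r/8$. By (3.3),

$$|\zeta|\le cH^2,\qquad|\nabla\zeta|\le cH\qquad\text{on }B_r. \tag{3.7}$$

Choose $\omega\in C_c^\infty(B_{3r/4})$ with $0\le\omega\le1$, $\omega=1$ on $B_{r/2}$, and $|D^j\omega|\le cr^{-j}$ for $j=1,2$. All triangles meeting its support lie in $B_r$.

(i) *Local energy estimate.* The function $v=e-e_{B_r}-\zeta$ is piecewise linear. On each triangle, therefore,

$$|D^2(\omega^2v)|\le c\,(r^{-1}|\nabla v|+r^{-2}|v|).$$

By (3.3), (3.7) and Poincaré's inequality, $\chi=I_h(\omega^2v)\in Y_h$ satisfies

$$\|\nabla(\omega^2v-\chi)\|\le c\,\frac Hr\big(\|\nabla e\|_{B_r}+Hr\big). \tag{3.8}$$

Since $a(e,\chi)=0$, it follows that

$$a(e,\omega^2v)\le c\,\frac Hr\|\nabla e\|_{B_r}^2+cH^2r^2.$$

On the other hand, the product rule, ellipticity and (3.7) give, with some $c_0>0$,

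$$a(e,\omega^2v)\ge c_0\|\omega\nabla e\|^2-c\,\|\omega\nabla e\|\,(V(r)+Hr).$$

Consequently,

$$\|\nabla e\|_{B_{r/2}}\le c\big(V(r)+Hr+(H/r)^{1/2}\|\nabla e\|_{B_r}\big).$$

Multiplying by $H/(\theta r)$, we obtain

$$W(\theta r)\le c_1\theta^{-1}\Big(\Lambda^{-1/2}\big(V(r)+W(r)\big)+H^2\Big). \tag{3.9}$$

(ii) *Decay of the oscillation.* Define $w,\phi\in H_0^1(B_r)$ by

$$a(w,\xi)=a(e,\omega\xi),\qquad a(\phi,\xi)=(w,\xi)\qquad\forall\xi\in H_0^1(B_r).$$

After $B_r$ is scaled to the unit disc, the coefficients are bounded in $C^{1,\beta}$ uniformly in $r$. Hence $H^2$ regularity [10, Theorem 8.12] gives $\|D^2(\omega\phi)\|\le c\|w\|$. By Galerkin orthogonality and (3.3),

$$\|w\|^2=a\big(e,\omega\phi-I_h(\omega\phi)\big)\le cH\|\nabla e\|_{B_r}\|w\|.$$

Thus $\|w\|\le c\,rW(r)$.

Since $A(e-w)=0$ in $B_{r/2}$, the interior gradient estimate [10, Theorems 8.17 and 8.32] yields

$$\|\nabla(e-w)\|_{L^\infty(B_{r/4})}\le c\,r^{-2}\|e-e_{B_r}-w\|_{B_r}\le c\,r^{-1}\big(V(r)+W(r)\big).$$

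Comparing $e$ on $B_{\theta r}$ with the constant $(e-w)(x_i)$, we find

$$V(\theta r)\le c_1\theta V(r)+c_1\theta^{-1}W(r). \tag{3.10}$$

In (3.9) and (3.10), the constant $c_1\ge1$ is independent of $\theta$ and $\Lambda$.

(iii) *Iteration.* Fix $\theta=1/(4c_1)$, $\lambda=4c_1/\theta$ and $\Lambda=(4\lambda c_1/\theta)^2$, and assume $\Lambda H\le r_0$. Then $\Phi=V+\lambda W$ satisfies

$$\Phi(\theta r)\le\tfrac12\Phi(r)+cH^2\qquad(\Lambda H\le r\le r_0).$$

By (3.2) and the definition of $\eta_h$, we have $\Phi(r_0)+|e_{B_{r_0}}|\le cH^2$. Let $r_j=\theta^jr_0$, and let $n$ be the last index with $r_n\ge\Lambda H$. Induction gives $\Phi(r_j)\le cH^2$ for all $j\le n$.

The means of $e$ over $B_{r_j}$ and $B_{r_{j+1}}$ differ by at most $cV(r_j)$. Also $n\le c|\log H|$ and $r_n\le cH$. For $B=B_{r_n}$ we conclude

$$|e_B|\le cH^2|\log H|,\qquad\|\nabla e\|_B\le cH^2. \tag{3.11}$$

(iv) *The point value.* By (3.7), the function $v_h=e-\zeta\in Y_h$ also satisfies (3.11). Apply (3.5) and (3.6) to $v_h$ with $s=\underline h/2\le r_n$. This gives

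$$|v_h(x_i)-(v_h)_B|\le cH^2|\log\underline h|^{1/2}.$$

Since $|\zeta(x_i)|\le cH^2$, the assertion follows. ∎

**Remark 1.** Even near the points $x_i$, large circumradii can be admitted. Suppose that $\mathcal T_h$ arises from a conforming triangulation $\mathcal T'$ by subdividing triangles arbitrarily, without new nodes on the edges of $\mathcal T'$, cf. [13]. Then Theorem 1, and with it Theorem 2 below, holds with $R_h$ computed on $\mathcal T'$.

To see this, use the interpolation operator $I'$ of $\mathcal T'$ throughout the proof. Only the test function in (i) needs a further change. Write $v=I'v+v^0$, so that $v^0\in H_0^1(T')$ on each $T'\in\mathcal T'$. The gradients of the two parts are orthogonal in $L^2(T')$, and $\|v^0\|_{T'}\le cH\|\nabla v\|_{T'}$. With any points $x_{T'}\in T'$, the function defined on $T'$ by

$$\chi=I'(\omega^2I'v)+\omega(x_{T'})^2v^0$$

therefore belongs to $Y_h$ and satisfies (3.8).

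### 3.3. Application to the optimal control problem

Set $F_h(y,p)=y+A_h^{-1}\hat d(y,p)$. Below, $\partial$ stands for the identity or for a first partial derivative with respect to $p$.

**Lemma 5.** *There are $\delta,\rho,\varepsilon_0>0$ with the following property. If $\varepsilon_h\le\varepsilon_0$ and $|p-\bar p|<\rho$, then $F_h(y,p)=0$ has exactly one solution $y_{h,p}$ with $\|y_{h,p}-\bar y\|_\infty<\delta$. It belongs to $Y_h$, is of class $C^2$ in $p$, and satisfies*

$$\|\partial y_{h,p}-\Pi_h\partial y_p\|_\infty+\|\partial y_{h,p}-\partial y_p\|\le C\eta_h^2. \tag{3.12}$$

*Proof.* Let $M=F_y(\bar y,\bar p)$, and let $\mathcal K$ be the closed ball of radius $\delta$ about $\bar y$ in $C(\bar\Omega)$. By Lemmas 1 and 4, we can choose first $\delta$ and then $\rho,\varepsilon_0$ so small that $y_p$ is the only zero of $F(\cdot,p)$ in $\mathcal K$, and

$$\|I-M^{-1}F_{h,y}(y,p)\|\le\tfrac12\ \ (y\in\mathcal K),\qquad\|M^{-1}F_h(\bar y,p)\|_\infty\le\tfrac\delta4,$$

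$$\|y_p-\bar y\|_\infty\le\tfrac\delta2,\qquad\Pi_hy_p\in\mathcal K.$$

Then $y\mapsto y-M^{-1}F_h(y,p)$ is a contraction of $\mathcal K$. Its fixed point $y_{h,p}$ has distance at most $\delta/2$ from $\bar y$, and it is of class $C^2$ in $p$ by the implicit function theorem. For $y\in\mathcal K$, the operators $F_{h,y}(y,p)^{-1}$ are uniformly bounded, and

$$\|y-y_{h,p}\|_\infty\le c\|F_h(y,p)\|_\infty.$$

We insert $y=\Pi_hy_p=-A_h^{-1}\hat d(y_p,p)$, for which

$$F_h(\Pi_hy_p,p)=A_h^{-1}\big[\hat d(\Pi_hy_p,p)-\hat d(y_p,p)\big].$$

The bracket is $O(\eta_h^2)$ in $L^2(\Omega)$ by (3.2) and (A.2). By Lemma 4, $A_h^{-1}$ is uniformly bounded from $L^2(\Omega)$ to $C(\bar\Omega)$. Together with (3.2), this proves (3.12) for the states.

For $z=\partial_{p_j}y_p$ and $z_h=\partial_{p_j}y_{h,p}$, differentiation of the two equations gives

$$F_{h,y}(y_{h,p},p)(\Pi_hz-z_h)=A_h^{-1}\big[\hat d_y(y_{h,p},p)\Pi_hz-\hat d_y(y_p,p)z+\hat d_{p_j}(y_{h,p},p)-\hat d_{p_j}(y_p,p)\big].$$

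Here $z$ is bounded in $D(A)$, hence in $C(\bar\Omega)$. By (3.2) and the estimate for the states, the bracket is again $O(\eta_h^2)$ in $L^2(\Omega)$. This proves (3.12) for the derivatives. ∎

Let (NP$_h$) be problem (NP) with $y_{h,p}$ in place of $y_p$. For $\rho_1\le\rho$, consider the neighborhood

$$\mathcal U=\big\{(y,u):\ \|y-\bar y\|_\infty<\delta,\ \ \big|\big(u,((y,\psi_j))_j\big)-\bar p\big|<\rho_1\big\}. \tag{3.13}$$

Equation (3.1) is equivalent to $F_h(y_h,p)=0$ with $t_j=(y_h,\psi_j)$. Hence $p\mapsto(y_{h,p},u)$ is a homeomorphism from the feasible points of (NP$_h$) in $B(\bar p,\rho_1)$ onto those of (OCP$_h$) in $\mathcal U$. It preserves the objective, so local solutions correspond to each other. The same is true for (NP) and (OCP).

**Lemma 6.** *If $\varepsilon_h+R_h$ is sufficiently small, the objective and constraint functions of (NP) and (NP$_h$) differ by at most $C\alpha_h$ in $C^1(B(\bar p,\rho))$.*

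*Proof.* For the objective and for $E$, the difference is $O(\eta_h^2)$ by (3.12) and (A.2). The box constraints are unchanged. It remains to treat the point values.

Let $d'$ be the derivative of $d$ in $(y,u)$. Comparison with difference quotients of step $\tau\le1$ gives

$$|d'(x,y,u)-d'(x',y,u)|\le c\,\big(|x-x'|^\beta/\tau+\tau\big),\qquad x,x'\in\Omega_0.$$

So $d'$ is Hölder continuous in $x\in\Omega_0$ with exponent $\beta/2$. The functions $\partial y_p$ and $\psi_j$ are bounded in $C^{0,\beta'}(\bar\Omega)$. Hence $A\partial y_p$ is bounded in a Hölder space on $\Omega_0$, and interior Schauder regularity [10, Chapter 6] bounds $\partial y_p$ in $W^{2,\infty}(B(x_i,2r_0))$.

Theorem 1 and (3.12) now give $|\partial y_p(x_i)-\partial y_{h,p}(x_i)|\le C\alpha_h$. Since $g_i\in C^2$, the chain rule completes the proof. ∎

We can now state the main result. Its proof uses Theorem 4 of Section 5.

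**Theorem 2.** *Assume (A.1)–(A.3), and let $(\bar y,\bar u)$ be a local solution of (OCP) satisfying (MFCQ) and (SSC). Then there are a neighborhood $\mathcal U$ of $(\bar y,\bar u)$ in $C(\bar\Omega)\times\mathbb R^m$ and constants $\varepsilon_0,C>0$ with the following properties. The pair $(\bar y,\bar u)$ is the only local solution of (OCP) in $\mathcal U$. For every conforming triangulation with $\varepsilon_h+R_h\le\varepsilon_0$, problem (OCP$_h$) has a local solution in $\mathcal U$, and every such solution satisfies*

$$|\bar u-\bar u_h|+\|\bar y-\bar y_h\|\le CH^2\big(|\log H|+|\log\underline h|^{1/2}\big). \tag{3.14}$$

*Proof.* By Lemmas 2 and 6, Theorem 4 applies to (NP) and (NP$_h$) with $\alpha=C\alpha_h$. This number is small, because $\alpha_h\le H^2|\log H|+H^2|\log\underline h|^{1/2}$ and we may argue as follows. If $\alpha_h$ is below the threshold of Theorem 4, there is nothing to add. Otherwise we use that, by Lemma 4 and (3.12), the $C^1$ distance between (NP) and (NP$_h$) tends to zero with $\varepsilon_h$. In either case, the actual $C^1$ distance is below that threshold and at most $C\alpha_h$, and we take this distance as $\alpha$.

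Define $\mathcal U$ by (3.13), with the radius $\rho_1$ from Theorem 4. That theorem gives the existence of discrete local solutions and the bound $|\bar p-\bar p_h|\le C\alpha_h$ for each of them. For the states, (3.12) yields

$$\|\bar y-\bar y_h\|\le\|y_{\bar p}-y_{\bar p_h}\|+\|y_{\bar p_h}-y_{h,\bar p_h}\|\le C\alpha_h.$$

Local uniqueness of $(\bar y,\bar u)$ is the case $\alpha=0$ of Theorem 4. ∎

**Remark 2.** Theorem 2 contains [21, Theorem 4]. If $d_y\ge0$, then $n_0=0$, and (NP) is the reduced problem of [21]. The continuous and discrete states are unique and depend continuously on the control, so local optimality of pairs and of controls coincide. Linear independence implies (MFCQ) and uniqueness of the multiplier, and the strong second-order condition then implies (SSC). On shape regular, quasi-uniform meshes of a convex polygon, (3.4) shows that $H$, $\underline h$ and $h_{\min}$ are comparable to the mesh size $h$. Thus (3.14) becomes (1.1).

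**Remark 3.** By Theorem 4, the multipliers of (NP$_h$) at $\bar p_h$ have distance $O(\alpha_h)$ from the set of multipliers of (NP). Under our hypotheses we do not assert that the multipliers or the discrete local solution are unique.

### 3.4. Corrected point values

The smoothness required in (A.3) suffices to express point values by square integrable kernels.

**Lemma 7.** *For each $i\le\ell$ there are explicit functions $\gamma_i,\kappa_i\in L^2(\Omega)$, independent of the mesh, such that*

$$z(x_i)=(\gamma_i,Az)+(\kappa_i,z)\qquad\forall z\in D(A).$$

*Proof.* After an affine change of variables, we may assume $x_i=0$ and $a_{jl}(0)=\delta_{jl}$. Use polar coordinates, and let $\gamma^0=-(2\pi)^{-1}\log r$. Taylor expansion of the coefficients gives

$$A\gamma^0=\delta_0-r^{-4}P(x)+O(r^{\beta-1}),$$

where $P$ is a cubic form determined by the $\nabla a_{jl}(0)$. Write $r^{-4}P=r^{-1}(Y_1+Y_3)$, where $Y_j$ is a circular harmonic of order $j$. The function

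$$\gamma^1=-\tfrac12\,r\log r\;Y_1+\tfrac18\,r\,Y_3$$

satisfies $-\Delta\gamma^1=r^{-1}(Y_1+Y_3)$ and $(A+\Delta)\gamma^1=O(1+|\log r|)$.

Let $\gamma_i$ be the product of $\gamma^0+\gamma^1$ with a fixed cutoff in $C_c^\infty(B(x_i,r_0))$ that equals one near $x_i$. Then $A\gamma_i=\delta_{x_i}-\kappa_i$, and $\kappa_i=O(r^{\beta-1})$ is square integrable. This is the assertion for smooth $z$. It extends by density, because $D(A)\subset H^2_{\rm loc}(\Omega_0)$. ∎

Let (OCP$_h^*$) be problem (OCP$_h$) with $y_h(x_i)$ replaced, in the state constraints, by

$$(\kappa_i,y_h)-(\gamma_i,d(\cdot,y_h,u)).$$

The discrete state equation and the objective remain the same.

**Theorem 3.** *Let $(\bar y,\bar u)$ be as in Theorem 2. There are a neighborhood $\mathcal U$ of this pair and $\varepsilon_0,C>0$ such that, for every conforming triangulation with $\varepsilon_h\le\varepsilon_0$, problem (OCP$_h^*$) has a local solution in $\mathcal U$. Every such solution satisfies*

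$$|\bar u-u_h^*|+\|\bar y-y_h^*\|\le C\eta_h^2.$$

*In particular, the error is $O(h^2)$ under the hypotheses of [21].*

*Proof.* We have $\hat d(y,p)=d(\cdot,y,u)$ whenever $t_j=(y,\psi_j)$ for all $j$. Hence (OCP$_h^*$) is locally equivalent to (NP$_h$) with $y_{h,p}(x_i)$ replaced by

$$(\kappa_i,y_{h,p})-(\gamma_i,\hat d(y_{h,p},p)).$$

By Lemma 7, the same expression with $y_p$ equals $y_p(x_i)$. By the $L^2$ bound in (3.12), the two expressions differ by $O(\eta_h^2)$ in $C^1(B(\bar p,\rho))$. So do the objectives and the remaining constraints. Apply Theorem 4 with $\alpha=C\eta_h^2$ and conclude as for Theorem 2. ∎

## 4. Examples

**Example 1 (an optimal pair at a turning point).** Let $\Omega=(0,\pi)^2$, and let $\psi>0$ be the first Dirichlet eigenfunction, so that $-\Delta\psi=2\psi$. Take any $y_0\in C^3(\bar\Omega)$ vanishing on $\Gamma$, and any $x_1\in\Omega$. We minimize $J=u$ over $|u|\le1$ subject to

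$$-\Delta(y-y_0)-2(y-y_0)+(y-y_0)^2=u,\qquad y|_\Gamma=0,\qquad y(x_1)\le y_0(x_1).$$

Testing with $\psi$ shows that the state equation has no solution for $u<0$. Thus $(y_0,0)$ is optimal, and no control-to-state mapping exists in any neighborhood of $\bar u=0$.

The operator $\mathcal B(z,v)=-\Delta z-2z-v$ is surjective, and its kernel is spanned by $(\psi,0)$. So (MFCQ) holds with the direction $(-\psi,0)$. The only multiplier is $\nu=0$, $\varphi=-\psi/\int_\Omega\psi$. Since $\mathcal L''(z,v)^2=-2\int_\Omega\varphi z^2$, (SSC) holds as well. Theorems 2 and 3 apply.

**Example 2 (sharpness of the term $|\log\underline h|^{1/2}$).** Let $K$ be an equilateral triangle centered at the origin, $\Omega$ its interior, $A=-\Delta$ and $\tau=A^{-1}1$. Consider

$$\min\ \tfrac12(u-1)^2,\qquad-\Delta y=u,\quad y|_\Gamma=0,\qquad y(0)=\tau(0),\qquad0\le u\le2. \tag{4.1}$$

The solution $\bar u=1$ satisfies linear independence, and its critical cone is trivial. We use the known effect that a flat triangle nearly enforces a linear relation between its nodal values, cf. [18].

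**Lemma 8.** *There are $c,C>0$ with the following property. For each $N\ge3$, there is a conforming triangulation of $K$ whose only boundary nodes are the vertices of $K$, whose circumradii are at most $C$, and whose diameters are at least $c2^{-N}$. It contains the triangle $2^{-N}K$, and its Galerkin approximation $w$ of $\tau$ satisfies $|w(0)|\ge c\sqrt N$.*

*Proof.* (i) *A partition with hanging nodes.* Let $j_0$ be the least integer with $(3/4)^{j_0}\le N^{-1/2}$. Put $\theta_j=3/4$ for $1\le j\le j_0$, and $\theta_j=1$ otherwise. The products $\pi_j=\theta_1\cdots\theta_j$, with $\pi_0=1$, satisfy

$$(3/4)^j\le\pi_j\le1,\qquad\sum_{j<N}\pi_j^2\le4,\qquad\sum_{j<N}\pi_j\ge\tfrac34\sqrt N. \tag{4.2}$$

Let $P$ be a vertex of $K$ and $Q$ the rotation by $2\pi/3$. Every construction below is also applied to the images under $Q$ and $Q^2$. Put $K_j=2^{-j}K$, $P_j=2^{-j}P$, $t_j=(2\theta_j-1)/3$ and $t_j'=t_j/(4\theta_j)$. Define

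$$X_j=(1-t_j)P_{j+1}+t_jQP_{j+1}\in\partial K_{j+1}\qquad(0\le j<N),$$

$$Z_j=(1-t_j')P_{j-1}+t_j'Q^2P_{j-1}\in\partial K_{j-1}\qquad(0<j\le N).$$

Using $P+QP+Q^2P=0$, one finds

$$X_j-P_j=\theta_j(P_j-Z_j)\qquad(0<j<N). \tag{4.3}$$

We keep $K_N$ as one triangle. For $j<N$, we divide the trapezoid $P_j,QP_j,QP_{j+1},P_{j+1}$ into the four triangles

$$(P_j,X_j,P_{j+1}),\quad(P_j,QZ_{j+1},X_j),\quad(QZ_{j+1},QP_{j+1},X_j),\quad(QZ_{j+1},QP_j,QP_{j+1}).$$

These fall into finitely many similarity classes.

(ii) *Insertion of flat triangles.* Let $\epsilon>0$ be small and $\epsilon_j=\epsilon2^{-j}$. Until $\epsilon$ is fixed, constants are independent of both $\epsilon$ and $N$.

First move $X_j$ and $Z_j$ to

$$X_j^*=X_j+\epsilon_j(P_j-X_j),\qquad Z_j^*=Z_j+\epsilon_j(P_j-Z_j).$$

Fill the gaps with the triangles $(P_{j+1},X_j^*,QP_{j+1})$ and $(P_j,QP_j,QZ_{j+1}^*)$, which we call flat triangles of the first kind. The partition is now conforming.

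For $0<j<N$, the edges $[Z_j^*,P_j]$ and $[P_j,X_j^*]$ lie on one line by (4.3). This line separates the two sides of $K_j$ that meet at $P_j$. Split $P_j$ into the nodes

$$P_j^+=P_j+\epsilon_j(QP_j-P_j),\qquad P_j^-=P_j+\epsilon_j(Q^2P_j-P_j).$$

Each triangle at $P_j$ receives the copy on its own side of the line. Fill the gap with the two triangles $(Z_j^*,P_j^\pm,X_j^*)$, the flat triangles of the second kind.

For small $\epsilon$, no triangle changes orientation. Indeed, those from (i) undergo relative perturbations of size $O(\epsilon)$, and the splitting only shortens the bases of those of the first kind. We have obtained a conforming triangulation that is invariant under $Q$.

A triangle has *level* $j$ if it stems from a $j$-th trapezoid or was inserted at a vertex of $K_j$. We give $K_N$ the level $N$. All sides of a flat triangle $T$ of level $j$ are comparable to $2^{-j}$. Its apex $x^*$ was moved from a point $x$ of its base by a distance comparable to $\epsilon4^{-j}$, in a uniformly transversal direction. Hence $|T|$ is comparable to $\epsilon8^{-j}$, and $R_T\le c/\epsilon$. For affine $v$ it also follows that

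$$|v(x^*)-v(x)|\le c\,\epsilon4^{-j}|T|^{-1/2}\|\nabla v\|_T\le c\sqrt{\epsilon_j}\,\|\nabla v\|_T. \tag{4.4}$$

(iii) *A recursion for $w$.* The function $w$ is invariant under $Q$, and $\|\nabla w\|\le\|\nabla\tau\|$. Put $w_j=w(P_j)$, so that $w_0=0$ and $w_N=w(0)$. Apply (4.4) to the flat triangles of the second kind, and then to those of the first kind. Up to errors $O(\sqrt{\epsilon_j})$, the values of $w$ at $P_j^\pm$, $X_j^*$ and $Z_j^*$ are $w_j$, $w_{j+1}$ and $w_{j-1}$, respectively.

Since $w$ is affine on the edge $[Z_j^*,X_j^*]$, relation (4.3) gives

$$w_{j+1}-w_j=\theta_j(w_j-w_{j-1})+O(\sqrt{\epsilon_j})\qquad(0<j<N).$$

Divide by $\pi_j$ and sum. As $2^{-1/2}<3/4$, we obtain from (4.2)

$$w_{j+1}-w_j=\pi_j\big(w_1+O(\sqrt\epsilon)\big)\qquad(0\le j<N). \tag{4.5}$$

Thus $|w|\le c(j+1)(|w_1|+\sqrt\epsilon)$ on the triangles of level $j$. Their total area is $O(4^{-j})$, so

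$$\int_Kw\le c\,(|w_1|+\sqrt\epsilon). \tag{4.6}$$

(iv) *A lower bound for $|w_1|$.* Let $\phi$ be the finite element function with the value $\phi_j=\sum_{i<j}\pi_i$ at each node whose original position was on $\partial K_j$. It is constant on $K_N$ and on the flat triangles of the first kind.

By (4.3), $\phi(P_j)=\phi_j$. Hence, on a flat triangle of the second kind, its derivative in the direction $P_j^\pm-P_j$ vanishes. It follows that $|\nabla\phi|\le c2^j\pi_j$ on all triangles of level $j$, and $\|\nabla\phi\|\le c$ by (4.2). Moreover, $\phi\ge0$ on $K$ and $\phi\ge1$ on $K_3$. Therefore

$$\int_Kw=\|\nabla w\|^2\ge\Big(\int_K\phi\Big)^2\big/\|\nabla\phi\|^2\ge c>0.$$

By (4.6), we can now fix $\epsilon$, independently of $N$, so small that $|w_1|\ge c>0$ and the remainder $O(\sqrt\epsilon)$ in (4.5) is at most $|w_1|/2$ in modulus. Summing (4.5) and using (4.2) gives $|w(0)|\ge c\sqrt N$. ∎

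We return to (4.1). Let $n\equiv1\pmod3$ be large, and divide $K$ uniformly into $n^2$ triangles. One of them is $K/n$. Replace it by the scaled triangulation of Lemma 8, where $N\ge c_2\log^2n$ with a large constant $c_2$. All circumradii of the resulting mesh are $O(1/n)$, and $H$ is comparable to $1/n$. Both $|\log\underline h|$ and $|\log h_{\min}|$ are comparable to $N$.

Functions in $H_0^1(K/n)$ are $a$-orthogonal to the finite element space of the uniform mesh. If $\tau_n$ is the Ritz projection of $\tau$ onto that space, then

$$\Pi_h\tau=\tau_n+n^{-2}w(n\,\cdot).$$

Theorem 1 gives $|(\tau-\tau_n)(0)|\le cn^{-2}\log n$. Hence $|(\tau-\Pi_h\tau)(0)|\ge cn^{-2}\sqrt N$. Every feasible discrete control satisfies $u_h\,\Pi_h\tau(0)=\tau(0)$, and consequently

$$|u_h-\bar u|\ge\min\big\{\tfrac12,\ cn^{-2}\sqrt N\big\}.$$

For $c_2\log^2n\le N=o(n^2)$, Theorem 2 applies and its bound is attained up to a constant. For $N=n^4$, no feasible discrete controls converge to $\bar u$, although the circumradii tend to zero.

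## 5. Error estimates for a perturbed nonlinear programming problem

### 5.1. The programming problem and its perturbation

The notation of this section is independent of the control problem. Consider

$$\text{(P)}\qquad\min f(p),\qquad G_i(p)=0\ \ (i\in\mathcal E),\qquad G_i(p)\le0\ \ (i\in\mathcal I),$$

with finitely many $C^2$ functions on a ball $B(\bar p,\rho)$ about a local solution $\bar p$. Let $\mathcal A\subset\mathcal I$ be the set of inequalities active at $\bar p$, and put

$$\mathcal L(p,\nu)=f(p)+\nu^\top G(p),\qquad \mathcal N=\{\nu:\ \nu_i\ge0\text{ on }\mathcal A,\ \nu_i=0\text{ on }\mathcal I\setminus\mathcal A\}.$$

The set of multipliers is $\mathcal M=\{\nu\in\mathcal N:\nabla\mathcal L(\bar p,\nu)=0\}$. We assume the two properties established in Lemma 2:

**(P.1)** The matrix $G_{\mathcal E}'(\bar p)$ has full row rank. Its kernel contains a vector $q_0$ with $G_i'(\bar p)q_0<0$ for all $i\in\mathcal A$.

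**(P.2)** We have $q^\top\mathcal L''(\bar p,\nu)q>0$ for all $\nu\in\mathcal M$ and all $q\ne0$ satisfying $f'(\bar p)q=0$, $G'_{\mathcal E}(\bar p)q=0$ and $G_i'(\bar p)q\le0$ for $i\in\mathcal A$.

An *$\alpha$-perturbation* of (P) is a problem of the same form whose data $\tilde f,\tilde G$ differ from $f,G$ by at most $\alpha\ge0$ in $C^1(B(\bar p,\rho))$.

### 5.2. Perturbation analysis

The following is a version of Robinson's upper Lipschitz theorem [24], see also [2].

**Theorem 4.** *Under (P.1) and (P.2) there are $\rho_1,\alpha_0,C>0$ such that every $\alpha$-perturbation with $\alpha\le\alpha_0$ has a local solution in $B(\bar p,\rho_1)$. Each local solution $p$ in this ball has a multiplier, and each of its multipliers $\nu$ satisfies*

$$|p-\bar p|+\operatorname{dist}(\nu,\mathcal M)\le C\alpha. \tag{5.1}$$

*Proof.* (i) *Multipliers.* By (P.1), $G'(\bar p)^\top\nu\ne0$ for all nonzero $\nu\in\mathcal N$. By compactness, for small $\rho_1$ and $\alpha_0$,

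$$|\nu|\le c\,|\tilde G'(p)^\top\nu|\qquad\forall\nu\in\mathcal N,\ p\in B(\bar p,\rho_1).$$

Moreover, the constraints in $\mathcal I\setminus\mathcal A$ stay inactive in this ball. The Fritz John conditions now show that local solutions have multipliers. All these multipliers lie in $\mathcal N$ and are uniformly bounded.

(ii) *The estimate.* Suppose that (5.1) fails for every choice of $\rho_1,\alpha_0,C$. Then there are $\alpha_n$-perturbations with $\alpha_n\to0$, local solutions $p^n\to\bar p$, and multipliers $\nu^n$ such that

$$s_n+\operatorname{dist}(\nu^n,\mathcal M)>n\alpha_n,\qquad s_n=|p^n-\bar p|. \tag{5.2}$$

Passing to a subsequence, we may assume that $\nu^n\to\bar\nu\in\mathcal M$ and that the set $I=\mathcal E\cup\{i\in\mathcal A:\nu_i^n>0\}$ does not depend on $n$.

The polyhedron $\mathcal M_I=\{\nu\in\mathcal M:\nu_i=0\text{ for }i\notin I\}$ contains $\bar\nu$. The vector $\nu^n$ satisfies all its defining relations except $\nabla\mathcal L(\bar p,\nu)=0$, where the residual is $O(s_n+\alpha_n)$. Hoffman's lemma [14] bounds the distance to a nonempty polyhedron by a constant times the residual. It provides $\hat\nu^n\in\mathcal M_I$ with

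$$|\nu^n-\hat\nu^n|\le c\,(s_n+\alpha_n).$$

By (5.2), we conclude that $s_n>0$ for large $n$ and $\alpha_n/s_n\to0$.

Along a further subsequence, $(p^n-\bar p)/s_n\to q$ with $|q|=1$. Feasibility and complementarity give $G_i'(\bar p)q=0$ for $i\in I$ and $G_i'(\bar p)q\le0$ for $i\in\mathcal A$. Since $\bar\nu\in\mathcal M_I$, also $f'(\bar p)q=0$. Stationarity of $p^n$ yields

$$O(\alpha_n)=\nabla\mathcal L(p^n,\nu^n)-\nabla\mathcal L(\bar p,\nu^n)+\sum_{i\in I}(\nu_i^n-\hat\nu_i^n)\nabla G_i(\bar p).$$

Take the inner product with $q/s_n$. The sum drops out, and in the limit $q^\top\mathcal L''(\bar p,\bar\nu)q=0$. This contradicts (P.2).

(iii) *Existence.* By (5.1) with $\alpha=0$, the point $\bar p$ is an isolated local solution. After decreasing $\rho_1$, it is therefore the unique minimizer of (P) in $\bar B(\bar p,\rho_1)$.

Let $\alpha>0$, and let $S$ be a right inverse of $G'_{\mathcal E}(\bar p)$. For $|\xi|\le\alpha^{3/4}$, put $p(\xi)=\bar p+\sqrt\alpha\,q_0+S\xi$. Then

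$$\tilde G_{\mathcal E}(p(\xi))=\xi+O(\alpha),\qquad\tilde G_i(p(\xi))\le-c\sqrt\alpha+O(\alpha^{3/4})\quad(i\in\mathcal A).$$

For small $\alpha$, Brouwer's theorem applies to $\xi\mapsto\xi-\tilde G_{\mathcal E}(p(\xi))$. It gives a feasible point of the perturbed problem at distance $O(\sqrt\alpha)$ from $\bar p$.

Hence the perturbed problem has a minimizer in $\bar B(\bar p,\rho_1)$, with value at most $f(\bar p)+O(\sqrt\alpha)$. As $\alpha\to0$, every accumulation point of such minimizers is feasible for (P) and has value at most $f(\bar p)$, so it equals $\bar p$. For small $\alpha_0$, these minimizers thus lie in the open ball and are local solutions. ∎
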